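# The Size of a Supercut in $\overline\lambda\mu\tilde\mu$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superdeduction compiles a definition $P\to\varphi$ into inference rules for $P$. In Houtmann's extension of the $\overline\lambda\mu\tilde\mu$-calculus, a cut between two such rules is eliminated in a single step. We determine how large this step must be if it leaves only atomic cuts. Let $\varphi$ have size $n$, terms not counted, and fixed quantifier alternation depth $d\ge1$. In the worst case the best reduct uses $2_d(\Theta(n^2))$ distinct instances of the premises, where $2_d$ is the $d$-fold exponential. If repetitions are counted, the bound is the same for $d\ge2$ and doubly exponential for $d=1$. When $d$ is unbounded, the worst case is a tower of height $\Theta(n)$. For non-recursive definitions, the reducts attaining our upper bounds preserve typing and strong normalisation.

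## 1 Introduction

**Superdeduction** [8] lets a first-order theory act on proofs through inference rules of its own. The theory consists of rewrite rules $P\to\varphi$ with $P$ atomic, and the inference rules are computed in the classical sequent calculus LK.

We build formulae with $\bot$, $\Rightarrow$ and $\forall$. The expressions $\neg A$, $A\vee B$ and $A\wedge B$ abbreviate $A\Rightarrow\bot$, $\neg A\Rightarrow B$ and $\neg(A\Rightarrow\neg B)$. We use the presentation of LK in [14]. Its logical rules do not keep their principal formula, and the only branching one shares its context:
$$\frac{\Gamma\vdash A,\Delta\qquad\Gamma,B\vdash\Delta}{\Gamma,A\Rightarrow B\vdash\Delta}\;{\Rightarrow}\mathrm L$$

**Definition 1 (Decompositions).** A *decomposition* of a sequent is a derivation of it in LK, without cut or contraction, whose open leaves contain only atoms. These leaves are its *premises*.

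A decomposition $D$ of $\vdash\varphi$ gives a rule that infers $\Gamma\vdash P,\Delta$ from the premises of $D$, each extended by $\Gamma$ and $\Delta$. A decomposition $E$ of $\varphi\vdash$ gives a left rule in the same way. The superdeduction system contains all these rules.

**The $\overline\lambda\mu\tilde\mu$-calculus** [10], in the version of [14], has commands, terms and environments
$$c::=\langle\pi|e\rangle,\qquad \pi::=x\mid\lambda x.\pi\mid\lambda\mathsf x.\pi\mid\mu\alpha.c,\qquad e::=\alpha\mid\pi\cdot e\mid\mathsf t\cdot e\mid\tilde\mu x.c\mid\mathfrak f.$$
Commands are cuts. The constructs $\lambda x.\pi$ and $\pi\cdot e$ introduce $\Rightarrow$, the constructs $\lambda\mathsf x.\pi$ and $\mathsf t\cdot e$ introduce $\forall$, and $\mathfrak f$ refutes $\bot$. The reductions are
$$\begin{array}{ll}\langle\lambda x.\pi|\pi'\cdot e\rangle\to\langle\pi[\pi'/x]|e\rangle,&\quad\langle\mu\alpha.c|e\rangle\to c[e/\alpha],\\ \langle\lambda\mathsf x.\pi|\mathsf t\cdot e\rangle\to\langle\pi[\mathsf t/\mathsf x]|e\rangle,&\quad\langle\pi|\tilde\mu x.c\rangle\to c[\pi/x].\end{array}$$

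**Supercuts** are cuts between a right rule and a left rule for $P\to\varphi$. Houtmann [14] reduces them as follows. Each rule receives an *interpretation*: a term $\pi$, or an environment $e$, of type $\varphi$, in which command variables stand for the premises. Any normal form of $\langle\pi|e\rangle$ then becomes the right-hand side of a reduction rule.

How large is this right-hand side? Since $D$ and $E$ contain neither cuts nor contractions, one might expect a few copies of each premise to suffice. We show that the number is non-elementary in the size of $\varphi$, whatever interpretations are chosen. We also find its order for each alternation depth, among all reducts that leave only atomic cuts. To our knowledge the question has not been considered before.

Non-elementary bounds for full LK go back to Statman [18] and Orevkov [16]. They were refined by Gerhardy [12], Buss [9], Aschieri [4], and Afshari, Hetzl and Leigh [2]; Moser and Zach [15] treat the $\varepsilon$-calculus. These works measure proofs or strategies in which formulae may be reused. Here only the formula is measured, and a decomposition may already have exponential size. Paying one more exponential for each of $d$ levels would give a tower of height $d+1$. The true height is $d$, with a quadratic top exponent.

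**Notations.** We put $2_0(a)=a$ and $2_{k+1}(a)=2^{2_k(a)}$. The *size* of a formula is its number of atoms, connectives and quantifiers. An occurrence is *positive* if it lies to the left of an even number of enclosing implications, and *negative* otherwise. The quantifiers along a branch of the syntax tree fall into maximal groups of equal polarity. The *alternation depth* is the largest number of such groups on a branch.

Bound variables and eigenvariables are renamed apart, and an eigenvariable occurs only above its own inference. All other free variables count as constants. An *instance* of a premise is obtained by substituting ground terms for its eigenvariables.

## 2 Generalising reducts

Fix decompositions $D$ of $\vdash\varphi$ and $E$ of $\varphi\vdash$. Let $S_i=(\Gamma_i\vdash\Delta_i)$ range over the premises of both, and let $X_i$ be a command variable for $S_i$.

In [14], substitutions reaching a command variable are delayed. We read this in the usual way for metavariables. The substitutions delayed on $X_i$ form one simultaneous substitution for the variables of $S_i$, and both substitution and reduction continue inside it. We write $X_i\{\sigma;\bar\pi;\bar e\}$, where $\sigma$ instantiates the eigenvariables, the terms $\bar\pi$ have types $\Gamma_i\sigma$, and the environments $\bar e$ have types $\Delta_i\sigma$.

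**Definition 2 (Schemes).** A *scheme* for $(D,E)$ is a command typed by the empty sequent and generated by
$$K::=\langle\pi|e\rangle\mid X_i\{\sigma;\bar\pi;\bar e\},\qquad\pi::=x\mid\mu\alpha.K,\qquad e::=\alpha\mid\tilde\mu x.K,$$
in which every type is a ground atom whose predicate symbol occurs in $\varphi$. Its *weight* $\mathrm{wt}(K)$ is the number of occurrences of command variables. Its *multiplicity* $\mathrm{mul}(K)\le\mathrm{wt}(K)$ is the number of distinct instances $S_i\sigma$ that it uses.

**Lemma 1.** *For any interpretations $\pi$ and $e$, every normal form of $\langle\pi|e\rangle$ is a scheme.*

*Proof.* Reduction preserves typing. We show by induction that a normal command typed in a context of atoms belongs to the grammar above.

In a normal cut, neither side is a $\mu$- or $\tilde\mu$-abstraction. If the cut formula were not atomic, neither side could be a variable. No term is then left for $\bot$, while $\Rightarrow$ and $\forall$ give a redex. So the cut has the form $\langle x|\alpha\rangle$.

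The arguments of a command variable have atomic types. They are therefore variables, or abstractions of normal commands typed in contexts of atoms. All these atoms come from instances of premises. ∎

Schemes amount to propositional refutations of the premises, much as in cut-elimination by resolution [6]. A *search tree* is a finite binary decision tree that queries ground atoms, never twice on a branch. Each leaf is labelled by an instance of a premise that the answers on its branch falsify.

**Lemma 2.** *A scheme $K$ yields a search tree with at most $\mathrm{wt}(K)$ leaves, labelled by instances used in $K$. A search tree with $w$ leaves yields a scheme of weight $w$ that uses the same instances.*

*Proof.* We descend through $K$ with the following invariant: the type of every variable $x$ in scope has been answered true, and the type of every $\alpha$ in scope false.

At a cut or a command variable, query the types of the arguments in order, reusing earlier answers. Stop at the first term of false type or environment of true type. By the invariant it is an abstraction, and we enter its body. A cut always has such an argument. If $X_i\{\sigma;\bar\pi;\bar e\}$ has none, then $S_i\sigma$ is falsified and we have reached a leaf. The occurrence reached determines all the answers, which bounds the number of leaves.

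Conversely, translate a query into $\langle\mu\alpha.K_{\rm false}\,|\,\tilde\mu x.K_{\rm true}\rangle$. Translate a leaf into a command variable applied to the appropriate variables bound along its branch. ∎

Every scheme can serve as a reduction rule. The proofterm of a superdeduction inference carries an abstraction $(\bar x_i,\bar\alpha_i).c_i$ for each premise. We regard it as annotated with its decomposition. Let $\to_s$ extend the four basic reductions by allowing a supercut to reduce to *any* scheme for its two decompositions, with each $X_i\{\sigma;\bar\pi;\bar e\}$ replaced by $c_i\sigma[\bar\pi/\bar x_i,\bar e/\bar\alpha_i]$.

Call a rewrite system *non-recursive* if there is a well-founded order on predicate symbols such that, in each rule, the symbols on the right are smaller than the symbol on the left.

**Theorem 1 (Subject Reduction and Strong Normalisation).** *The relation $\to_s$ preserves typing. For non-recursive systems it is strongly normalising on well-typed expressions.*

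*Proof.* The eigenvariables of a supercut are not free in its context. So $c_i\sigma$ proves $S_i\sigma$ in that context, and preservation of typing follows from the substitution lemma.

For strong normalisation (SN) we use symmetric candidates [7, 17]. Erase all first-order terms, keeping the quantifier constructs as $\lambda\bullet.\pi$ and $\bullet\cdot e$. Atomic types become predicate symbols. A superdeduction inference for $P$ becomes a right or left *package* of abstractions over symbols smaller than $P$. Let a cut of two packages reduce by any well-typed erased scheme over smaller symbols. Erasure maps steps to steps, so it suffices to treat this calculus.

We define sets $T_A$ of terms and $E_A$ of environments of type $A$, first along the order on symbols and then by induction on compound types. The constructor parts are as follows.

- $V_{A\Rightarrow B}=\{\lambda x.\pi:\pi[\pi'/x]\in T_B\text{ for all }\pi'\in T_A\}$ and $W_{A\Rightarrow B}=\{\pi\cdot e:\pi\in T_A,\ e\in E_B\}$.
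- $V_{\forall A}=\{\lambda\bullet.\pi:\pi\in T_A\}$ and $W_{\forall A}=\{\bullet\cdot e:e\in E_A\}$.
- $V_\bot=\emptyset$ and $W_\bot=\{\mathfrak f\}$.
- $V_P$ and $W_P$ consist of the right and left packages whose bodies are SN under every substitution of members of the sets $T$ and $E$ for the abstracted variables.

Choose $T_A$ and $E_A$ so that
$$\begin{aligned}T_A&=\{\text{variables}\}\cup V_A\cup\{\mu\alpha.c:\ c[e/\alpha]\text{ is SN for all }e\in E_A\},\\E_A&=\{\text{covariables}\}\cup W_A\cup\{\tilde\mu x.c:\ c[\pi/x]\text{ is SN for all }\pi\in T_A\}.\end{aligned}$$
Both right-hand sides are antitone, so their composite has a fixed point. By induction on types, these sets are closed under reduction. Substituting variables shows that their members are SN.

We claim that $\langle\pi|e\rangle$ is SN for $\pi\in T_A$ and $e\in E_A$. We argue by induction on $A$, then by well-founded induction on reduction of $(\pi,e)$. Only root steps need checking. The $\mu$ and $\tilde\mu$ steps give SN commands by definition. The steps for $\Rightarrow$ and $\forall$ give a cut covered by the claim at a smaller type.

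For a cut of packages, use induction on the chosen scheme. Under any substitution from the sets $T$ and $E$, its instantiated commands are SN and its instantiated terms and environments belong to those sets. Indeed, command variables are handled by the definition of $V_P$ and $W_P$, cuts by the claim for smaller symbols, and abstractions by the displayed equations. This proves the claim.

The same statement now follows for every well-typed expression by induction on its typing, with the claim used at cuts. The identity substitution gives the theorem. ∎

## 3 Measuring reducts

We first construct small schemes. The method is $\varepsilon$-substitution [1, 5]: guess witnesses, and correct a guess when it is refuted. The saving comes from the highest level of quantifiers, where at most $n$ corrections can occur.

**Theorem 2 (Upper Bound).** *There is a constant $C$ with the following property. Let $\varphi$ have size $n$ and alternation depth $d\ge1$, and let $D,E$ be any decompositions of $\vdash\varphi$ and $\varphi\vdash$. Then some scheme $K$ for $(D,E)$ satisfies*
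$$\mathrm{mul}(K)\le2_d(Cn^2)\qquad\text{and}\qquad\mathrm{wt}(K)\le2_{\max(d,2)}(Cn^2).$$

*Proof.* Expand any axioms of $D$ and $E$ until they consist of atoms, and treat them as premises. These extra premises are never false, so they cannot occur in a search tree. A branch now has at most $n$ inferences, and each decomposition has at most $2^n$ branches. Fix a default ground term.

*Oracles and defects.* A quantified subformula occurrence is a *head* if its nearest enclosing quantifier is absent or has the opposite polarity. Any other quantifier belongs to the same head as its nearest enclosing quantifier. For a head $q$, write $q'$ for its body, $B(q)$ for the variables belonging to it (including its own), and $O(q)$ for the variables of the quantifiers enclosing it.

The *level* of $q$ is its alternation depth. Heads strictly inside $q$ have smaller level. In particular, $O(q)=\emptyset$ when $q$ has level $d$.

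Let $\rho$ assign ground terms to the bound variables of $\varphi$. The *question* of $(q,\rho)$ is the pair $(q,\rho|_{O(q)})$, and it has the level of $q$. A *$k$-oracle* gives a truth value to each ground atom. It also answers each question of level at most $k$ with ground values for $B(q)$.

An oracle defines truth values $[\![\psi]\!]\rho$. Atoms and connectives are evaluated as usual, and quantifiers other than heads are skipped. At a head $q$, we overwrite $\rho$ on $B(q)$ by the answer to its question and evaluate $q'$. An evaluation takes at most $n$ queries.

A *defect* of level $0$ is a false instance of a premise. A defect of level $k\ge1$ is a pair $(q,\rho)$, with $q$ of level $k$, such that $[\![q]\!]\rho$ is true and $[\![q']\!]\rho$ is false.

A *test* is a deterministic procedure that queries an oracle, and then either passes or returns a defect that it has checked by evaluation. A *$(k,N,h)$-system* consists of at most $N$ tests, each making at most $h$ queries, such that for every $k$-oracle some test returns a defect.

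*Step 1: initial tests.* In $D$, positive quantifiers are decomposed by $\forall$R and negative ones by $\forall$L. Given a $d$-oracle, follow a branch $\beta$ of $D$ upwards and assign values as follows.

- At $\forall$R on $x\in B(q)$, the values of $O(q)$ are already known. Give $x$ and its eigenvariable the value supplied by the oracle.
- At $\forall$L, give the variable the witness term, with the values of the earlier eigenvariables substituted.

Variables that are not met receive the default term. This defines an assignment $\mathrm{val}_\beta$ with at most $n$ queries. We use two kinds of tests.

- A *premise test* is given by a branch ending in a premise. It computes the corresponding instance and returns it if it is false.
- A *head test* is given by a negative head $q$ and a branch $\beta_x$ for each negative variable $x\in O(q)\cup B(q)$. It sets $\rho(x)=\mathrm{val}_{\beta_x}(x)$ for these variables, and gives the positive variables of $O(q)$ their oracle values, outermost first. It returns $(q,\rho)$ if this is a defect.

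A test involving $\ell$ branches makes at most $4\ell n$ queries. We claim that if all these tests pass, then $[\![\varphi]\!]$ is true.

Consider a second evaluation $v$. It gives each positive variable its oracle value, and reads a negative quantifier on $x$ as the finite conjunction over all the values $\mathrm{val}_\beta(x)$. If $v(\varphi)$ were false, we could climb $D$ keeping all left formulae true and all right formulae false under $v$. At $\Rightarrow$L one of the two branches has this property, and the other rules preserve it. We cannot end at $\bot$L, so some premise test would return a defect. Hence $v(\varphi)$ is true.

Now descend the syntax tree of $\varphi$, choosing at each negative quantifier a value where the conjunction attains its minimum. We obtain an assignment $\rho$ in which positive variables have their oracle values and negative variables have values $\mathrm{val}_\beta(x)$. Write $|\psi|\rho$ for the truth value of $\psi\rho$ with all quantifiers erased. By construction $|\varphi|\rho$ is true.

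At a positive head, $[\![q]\!]\rho=[\![q']\!]\rho$. At a negative head, $[\![q]\!]\rho\le[\![q']\!]\rho$, because the head tests pass. By induction, $|\psi|\rho\le[\![\psi]\!]\rho$ for positive $\psi$, and the reverse inequality holds for negative $\psi$. This proves the claim.

Exchanging polarities gives tests for $E$ which can all pass only if $[\![\varphi]\!]$ is false. So, for every $d$-oracle, some test for $D$ or $E$ returns a defect.

*Learning.* Let $\omega$ be a $(k-1)$-oracle. Extend it to level $k$ by a finite table of answers, initially empty, using the default term for questions outside the table. To *learn* a level-$k$ defect $(q,\rho)$ is to enter $\rho|_{B(q)}$ as the answer to its question.

The falsity of $[\![q']\!]\rho$ depends only on $\omega$. So $q$ evaluates to false at this question from then on, and no later defect has the same question. Thus the table only grows. A defect of level below $k$ is a defect of $\omega$ itself.

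*Step 2: removing level $d$.* A new test is a list $\theta_1,\dots,\theta_r,\theta$ of initial tests, where the $\theta_i$ are head tests for distinct heads of level $d$. It runs the $\theta_i$ in order and learns the defects they return. It then runs $\theta$, and returns its defect if there is one of level below $d$. Otherwise it passes.

For every $(d-1)$-oracle, some list returns a defect. To find it, repeatedly choose an initial test that returns a defect for the current table. A head of level $d$ has only one question, so it is chosen at most once.

The $\theta_i$ involve at most $\sum_q|B(q)|\le n$ branches altogether, and $\theta$ involves at most $n$. A list therefore makes at most $8n^2$ queries. It is described by at most $n+1$ heads and $2n$ branches, so there are $2^{O(n^2)}$ lists. We have a $(d-1,\,2^{O(n^2)},\,8n^2)$-system.

*Step 3: removing a lower level.* For $k\ge1$, a $(k,N,h)$-system yields a $(k-1,\,1,\,N^2h2^h)$-system. The single new test works in rounds. In each round it runs the old tests until one returns a defect. It learns this defect if its level is $k$, and returns it otherwise.

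To count the rounds, associate with each old test a word in $\{0,1\}^h$. Its $i$-th letter is $1$ exactly when the $i$-th query of the test, under the current table, is a question in the table.

When a question is entered, a test that did not ask it runs as before. A test that did ask it runs as before up to the first such query, where a $0$ becomes a $1$. So no word decreases lexicographically, and the word of the test that found the defect increases. Hence there are at most $N2^h$ rounds, each with at most $Nh$ queries.

*Step 4: counting.* If $d=1$, Step 2 gives a $(0,N,h)$-system with $N=2^{O(n^2)}$ and $h=8n^2$. Running its tests in turn gives a search tree of depth at most $Nh$. Each test has at most $2^h$ outcomes, so at most $N2^h$ distinct instances occur.

If $d\ge2$, apply Step 3 exactly $d-1$ times. The first application leaves one test with $2^{O(n^2)}$ queries. Each later application replaces $h$ by $h'=h2^h$, and $2h'\le2^{2h}$. We obtain a search tree of depth $2_{d-1}(O(n^2))$, with a constant independent of $d$.

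In both cases Lemma 2 gives the required scheme. ∎

We turn to lower bounds. Applying $\Rightarrow$L to a hypothesis $A\Rightarrow A$ acts as a cut on $A$; this device is well known (see for instance [3]). We combine it with the Gentzen–Solovay formulae (see [9]). Since contexts are shared, one hypothesis can serve in many branches, and this produces the square.

**Theorem 3 (Lower Bound).** *For all $d,m\ge1$ there are a closed formula $\varphi$ of size $O(2^dm)$ and alternation depth $d$, and decompositions $D,E$, such that every scheme for $(D,E)$ has multiplicity at least $2_d(m^2)$. Moreover, for a fresh atom $P$, the superdeduction system of $P\to\varphi$ is complete.*

*Proof.* We use a unary predicate $A$, constants for natural numbers, addition and base-two exponentiation. Write $s\equiv t$ when two terms have the same value under every assignment. Put $T=2_d(m^2)$. For $0\le j<T$, let $M_j$ be the structure on $\mathbb N$ in which $A(x)$ means $x\le j$.

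Call a sequent of atoms *tame* if, under each assignment, it is false in at most one $M_j$. The following sequents are tame:

- $A(s)\vdash A(t)$, when $t\equiv s$ or $t\equiv s+1$;
- $\vdash A(0)$;
- $A(s)\vdash$, when $s$ is closed and has value at least $T$.

A search tree finds a false instance for each $M_j$. So if all premises are tame, every scheme has multiplicity at least $T$, by Lemma 2.

Call a sequent *good* if it has a decomposition with tame premises. Adding formulae preserves goodness, since they can be carried up to the premises and decomposed there. Define
$$I_0(y)=A(y),\qquad I_{k+1}(y)=\forall x.\big(I_k(x)\Rightarrow I_k(x+2^y)\big),\qquad G_k=\forall z.\big(I_k(z)\Rightarrow I_k(z)\big).$$
A hypothesis $G_k$ provides one cut on any $I_k(t)$. Write $G_k^r$ for $r$ copies of $G_k$, and $H$ for the possibly empty list $G_0,\dots,G_{d-2}$. The following sequents are good.

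1. $I_k(s)\vdash I_k(t)$, if $s\equiv t$. Use induction on $k$. Apply $\forall$R and $\Rightarrow$R, then $\forall$L with the new eigenvariable and $\Rightarrow$L.

2. $G_k^r,I_{k+1}(s),I_k(u)\vdash I_k(v)$, if $v\equiv u+2^{s+r}$. For $r=0$, apply $\forall$L with $u$, then $\Rightarrow$L and (1). To pass from $r$ to $r+1$, spend one $G_k$ on a cut on $I_k(u+2^{s+r})$. Both branches keep $G_k^r$ and $I_{k+1}(s)$, so the case $r$ applies to both.

3. $G_k^r,I_{k+1}(s)\vdash I_{k+1}(t)$, if $t\equiv s+r$. Apply $\forall$R, $\Rightarrow$R and (2).

4. $H\vdash I_k(0)$, for $k\le d$. The case $k=0$ is immediate. Otherwise $\forall$R and $\Rightarrow$R lead to $H,I_{k-1}(x)\vdash I_{k-1}(x+2^0)$. This extends a tame sequent if $k=1$, and follows from (3) with $r=1$ if $k\ge2$.

5. $H,I_k(s)\vdash$, for $k\le d$ and closed $s$ with $2_k(s)\ge T$. The case $k=0$ is immediate. Otherwise apply $\forall$L with $0$, then $\Rightarrow$L. One branch is (4). The other is $H,I_{k-1}(0+2^s)\vdash$, which is good by induction.

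Let $\varphi$ be the conjunction of $H$, of $G_{d-1}^m$, and of the formulae $I_d(im)\Rightarrow I_d(im)$ for $0\le i\le m$. Its size and alternation depth are as stated.

To build $E$, split the conjunction and use the last $m+1$ conjuncts as successive cuts. The resulting branches contain
$$\vdash I_d(0),\qquad I_d((i-1)m)\vdash I_d(im)\quad(1\le i\le m),\qquad I_d(m^2)\vdash.$$
Every branch still has $H$ and all $m$ copies of $G_{d-1}$. So these branches are good by (4), (3) and (5) respectively.

To build $D$, treat each conjunct by (1) with identical terms. Every premise then has the same atom on both sides, and is tame. It also follows that the system proves both $P$ and $\varphi$. It therefore proves $P\Leftrightarrow\varphi$, and is complete by a cut on this formula. ∎

Theorems 2 and 3 give the order $2_d(\Theta(n^2))$ for fixed $d$. The formulae $I_k$ grow exponentially, however, so for unbounded $d$ they give only a tower of height $\Omega(\log n)$. In the spirit of Ferrante and Rackoff [11], we now move their branching into the terms.

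**Theorem 4 (Unbounded Alternation).** *For every $d\ge1$ there are a formula of size $O(d)$ and decompositions for which every scheme has multiplicity at least $2_d(0)$. Hence, over all formulae of size at most $n$, the worst-case least multiplicity and least weight are towers of height $\Theta(n)$.*

*Proof.* We define *positions*, coded by natural numbers. Each position $p$ has a child $p\cdot b$ for every $b\in\mathbb N$:
$$\begin{array}{lll}i_0(y)\cdot b=\bar\imath(y),&\quad\bar\imath(y)\cdot b=i_0(y),&\quad i_{k+1}(y)\cdot x=c_k(x,y),\\ c_k(x,y)\cdot0=n_k(x),&\quad c_k(x,y)\cdot(b+1)=i_k(x+2^y),&\quad n_k(x)\cdot b=i_k(x).\end{array}$$
Give $\bar\imath$, $i_k$, $n_k$ and $c_k$ the heights $0$, $3k$, $3k+1$ and $3k+2$. Taking a child lowers a positive height and preserves height zero.

Put $T=2_d(0)$. Expand each $M_j$ with symbols for these functions and with two predicates. The predicate $Z$ holds only of $0$. The predicate $V$ holds exactly of the $i_0(y)$ with $y\le j$ and the $\bar\imath(y)$ with $y>j$. Define
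$$W_0(p)=V(p),\qquad W_{l+1}(p)=\forall x.\neg W_l(p\cdot x),$$
$$G=\forall z.\big(W_{3d}(z)\Rightarrow W_{3d}(z)\big),\qquad G_Z=\forall z.\big(Z(z)\Rightarrow Z(z)\big).$$
A *move* decomposes the outer quantifier and negation of some $W_{l+1}(s)$. It puts $W_l(s\cdot t)$ on the opposite side, where $t$ is the witness or the eigenvariable.

To check tameness, we need only consider assignments that make the left $Z$-atoms true and the right $Z$-atoms false. Write $[p]$ for any formula $W_l(s)$ in which $s$ denotes $p$ under these assignments and $l$ is at least the height of $p$. We simulate the previous proof with $[i_k(y)]$ in place of $I_k(y)$.

*Atoms.* At height zero, a move changes both the side of the sequent and the value of $V$. So $[i_0(y)]$ decomposes into an atom with the same effect on the truth of the sequent as $A(y)$.

*Identities.* For $[p]\vdash[p]$, move on the right, then move on the left formula with the new eigenvariable. Repeat until one index is zero. The common position then has height zero. By the previous case, completing the decomposition gives a premise true in every $M_j$. This replaces (1).

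*Cuts.* A cut on $[i_k(y)]$ costs one copy of $G$.

*$\forall$L followed by $\Rightarrow$L.* With $[i_{k+1}(y)]$ on the left, move with the witness $u$, then move with an eigenvariable $b$. Spend one $G_Z$ on a cut on $Z(b)$. Where $Z(b)$ is on the right, we have $[i_k(u+2^y)]$ on the left. Where $Z(b)$ is on the left, we have $[n_k(u)]$ on the left, and one more move puts $[i_k(u)]$ on the right.

*$\forall$R followed by $\Rightarrow$R.* With $[i_{k+1}(y)]$ on the right, one move puts $[c_k(x,y)]$ on the left. Cut on $[i_k(x)]$. In the branch where it is on the right, a move on $[c_k(x,y)]$ with witness $0$ and one further move give an identity. In the other branch, cut on $[i_k(x+2^y)]$. Where this formula is on the left, a move on $[c_k(x,y)]$ with witness $1$ gives an identity. The remaining branch contains $[i_k(x)]\vdash[i_k(x+2^y)]$, as required. This costs two copies of $G$.

Now simulate a cut on $I_d(0)$ followed by (4) and (5). Outside identities, a branch of that derivation contains at most two cuts, two right steps and $d+1$ left steps. So the conjunction of six copies of $G$ and $d+1$ copies of $G_Z$ has a left decomposition with tame premises. Its right decomposition by expanded axioms has tautological premises. The conjunction has size $O(d)$, which proves the lower bound. Theorem 2 gives the matching upper bound; a quantifier-free formula needs only one query per atom. ∎

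We close with a pathological example, which explains why Theorem 2 treats $d=1$ differently. It has only universal quantifiers, so it belongs to the well-behaved class of definitions studied in [13].

**Theorem 5 (Universal Definitions).** *For every $m\ge1$ there are a formula of size $O(m)$, all of whose quantifiers are positive, and decompositions for which every scheme has weight at least $2^{2^m}$.*

*Proof.* Write binary words as terms, using a constant and two unary symbols. Let $B(x,y)$ express the exclusive or of two atoms $R_0(x,y)$ and $R_1(x,y)$. This is the standard way of turning depth into size [19]. Let $\varphi$ be the conjunction of $m$ copies of
$$\forall x.\big((\forall y.B(x0,y))\vee(\forall z.B(x1,z))\big).$$

Let $D$ decompose each conjunct to $\vdash B(x0,y),B(x1,z)$ and finish propositionally. Each instance of one of its premises can be false only if a particular pair $B(s0,u)$, $B(s1,v)$ is false.

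In $E$, start at the empty word. At a word $s$ of length less than $m$, instantiate a fresh conjunct with $s$ and split its disjunction, continuing at $s0$ and $s1$. At a word $w$ of length $m$, instantiate all pending quantifiers with $w$ and finish propositionally. A premise above $w$ can be false only if $B(s,w)$ is true for every nonempty prefix $s$ of $w$.

We describe an adversary against any search tree. It *treats* a word $w$ of length $m$ by picking the longest nonempty prefix of $w$ whose sibling has not yet been picked. It declares $B(s,w)$ false for that prefix and true for every other $s$. It declares $B(s,u)$ true whenever $u$ is not a word of length $m$.

Suppose that the $k$ longest prefixes of $w$ are unavailable when $w$ is treated. We claim that all other words with the same first $m-k$ letters have already been treated. This is trivial for $k=0$. For $k+1$, let $s$ be the prefix of length $m-k$. The induction hypothesis for $w$ covers the words extending $s$. The sibling of $s$ was picked by an earlier word whose $k$ longest prefixes were unavailable, and the induction hypothesis for that word covers the rest. Taking $k=m$, we see that only the last of the $2^m$ words can lack a pick.

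When the tree first queries one of $R_0(s,u)$ and $R_1(s,u)$, the adversary answers freely. When the tree queries the other, the adversary treats $u$ if necessary, and answers so that $B(s,u)$ has its declared value.

No leaf is reached while the adversary can continue. Indeed, the answers determine $B(s,u)$ only when both of its atoms have been queried, and then it has its declared value. Two siblings are never both picked, so no premise of $D$ is falsified. Every treated word has a pick, so no premise of $E$ is falsified.

Every play therefore lasts until the last word has to be treated. Each word accounts for a separate free answer, so every play contains at least $2^m$ free answers. The search tree has at least $2^{2^m}$ leaves, and Lemma 2 concludes. ∎

## 4 Conclusion

A supercut counts as one reduction step, but this step can hide a non-elementary amount of cut-elimination. Shared contexts allow a decomposition to use parts of the definition as cuts, and to reuse them in every branch. By Lemma 1, no choice of interpretations avoids our lower bounds. By Theorems 1 and 2, the optimal order for each fixed alternation depth $d\ge2$ is attained in a strongly normalising calculus whenever the definitions are non-recursive. The same holds for $d=1$ if only distinct instances are counted.

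Two questions remain. For $d=1$, the worst-case least weight lies between $2_2(\Omega(n))$ and $2_2(O(n^2))$, and we have not determined the top exponent. Also, our upper bounds concern the best scheme. We do not know how close the normal forms of Houtmann's interpretations can come to them.
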